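# Minimax Regret in Zero-Sum Markov Games When Only the Equilibrium Q-Function Is Realizable

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how quickly a player can secure the value of an episodic zero-sum Markov game against an arbitrary opponent, assuming only that the equilibrium Q-function lies in a known class. We assume no Bellman completeness, no coverage and no structure in the transitions. For the Gaussian-kernel RKHS on $m$-dimensional states, the minimax regret over $K$ episodes is $K^{(m+2)/(m+4)}$ when the opponent's actions are observed and $K^{(m+1)/(m+2)}$ when they are hidden, once the horizon is logarithmic in $K$. For $d\ge2$ linear features and observed actions it is $K^{(d+1)/(d+3)}$ at every horizon of at least two, and we attain it in polynomial time. These rates are tight up to logarithms and factors polynomial in the horizon and the other size parameters. In particular, $\sqrt K$ regret is impossible even with two features and a fixed, known, fully observed opponent. The rates are governed by a one-sided star number of the class, and we give upper and lower bounds in terms of this number for general classes.

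## 1 INTRODUCTION

In a two-player zero-sum Markov game, a player who knows the equilibrium action-value function $Q^\star$ can guarantee the value of the game against any opponent. Nash Q-learning tries to acquire this guarantee from experience. In large state spaces it does so by searching a class of functions believed to contain $Q^\star$.

Existing regret bounds need more than that belief. They assume linear dynamics, or that the class also represents the Bellman backups of the learner's own estimates. Chen et al. [2026] work toward a theory based on a kernel source condition on $Q^\star$, with a statistical term controlled by effective dimension and an additive approximation term. As they note, their proof is conditional on a further assumption about the targets generated along the algorithm's path (their Assumption 5.1 and Remark D.1).

We ask what the assumption on $Q^\star$ is worth by itself. It cannot give self-play exploitability guarantees polynomial in the horizon (Proposition 5.1). It does suffice to earn the value of the game against whoever is playing. Against a best responder, this amounts to bounding exploitability.

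The rates differ from those suggested by effective dimension, because the feedback is one-sided. An opponent who does not play its best move lets the learner earn more than $Q^\star$ promises. Returns can then refute a hypothesis for being too high, but not for being too low. Upper bounds extrapolate poorly. We show that a Gaussian-kernel assumption, which makes $Q^\star$ analytic, yields the bandit exponent for twice-differentiable functions. Hiding the opponent's actions reduces this to the exponent for Lipschitz functions.

The paper makes three contributions.

- **An algorithm that needs only realizability.** Priced Nash Q-learning competes with any candidate that satisfies the Bellman inequality. Its regret is polynomial in the horizon $H$. A uniform approximation error $\xi$ in $Q^\star$ adds $3H\xi K$, with no dimension factor.
- **The governing complexity measure.** We bound the minimax regret of general classes above and below by a one-sided star number. The exponents match when this number grows polynomially and the metric entropy grows subpolynomially.
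- **Exact exponents.** We settle the Gaussian-kernel case under both feedback models, and the linear case under observed actions.

## 2 RELATED WORK

**Learning against arbitrary opponents.** Securing the value of an unknown game is the objective of Brafman and Tennenholtz [2002] and Wei et al. [2017]. Regret of order $\sqrt K$ is known for linear dynamics [Xie et al., 2020] and for general value classes under completeness conditions [Jin et al., 2022, Huang et al., 2022]. For tabular games with hidden opponent actions, the $K^{2/3}$ bound of Tian et al. [2021] was improved to $\sqrt K$ by Appel and Kosoy [2025] and, for a stronger benchmark, by Liu et al. [2026]. These tabular bounds grow polynomially with the number of states.

**Realizability without completeness.** In MDPs, a Lipschitz $Q^\star$ suffices for sublinear regret [Sinclair et al., 2019]. Linear $Q^\star$ admits lower bounds exponential in $\min\{d,H\}$ [Weisz et al., 2021, Wang et al., 2021]. That obstruction does not affect the accuracy exponent: for fixed $d$ and $H$, Weisz et al. show that $\widetilde O(\varepsilon^{-2})$ simulator calls suffice. Our obstruction changes the exponent, already at $d=H=2$.

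**Techniques.** Appel and Kosoy [2025] estimate robust models through a prediction market. They also give general, non-matching bounds in terms of a decision-estimation coefficient. Liu et al. [2026] maintain global weights on value tables and reweight them at each state. Our algorithm shares both ideas. Its reward for optimistic candidates is related to Zhang [2022], and its importance weighting follows Auer et al. [2002]. Our complexity measure is a one-sided variant of the star numbers of Hanneke and Yang [2015] and Foster et al. [2021]. We bound it with the separation argument of Dudley [1974] and Bronshtein and Ivanov [1975].

**Positioning of this work.** To our knowledge, these are the first minimax rates against arbitrary opponents under realizability of $Q^\star$ alone. The upper bounds rest on a rule that carries each candidate's shortfall backward, so that errors add across steps, and on a lemma bounding shortfalls by the star number. The lower bounds use the opponent's options to embed an unstructured bandit in a realizable game.

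## 3 PRELIMINARIES

**Notation and problem setting.** The game has horizon $H$, state space $\mathcal S$, and finite action sets $\mathcal A,\mathcal B$ of sizes $A,B$. At step $h$, the triple $z=(s,a,b)$ generates a random reward in $[0,1]$ with mean $\bar r_h(z)$ and a next state $s'\sim P_h(\cdot\mid z)$. All maps are assumed measurable. We write $t_+=\max\{t,0\}$, and $\widetilde O$ hides logarithmic factors.

The matrix-game value $\operatorname{Val}$ is monotone and commutes with adding constants. For $f=(f_1,\dots,f_H)$, put

$$V_{f,h}(s)=\operatorname{Val}f_h(s,\cdot,\cdot),\qquad V_{f,H+1}=0,\qquad (\mathcal Tf)_h(z)=\bar r_h(z)+\mathbb E[V_{f,h+1}(s')\mid z].$$

Let $\mu_{f,h}(\cdot\mid s)$ be a maximin strategy for $f_h(s,\cdot,\cdot)$. The equilibrium function satisfies $Q^\star=\mathcal TQ^\star$, and $V_h^\star=V_{Q^\star,h}$.

**Protocol and regret.** The learner controls the maximizing player and chooses a Markov policy $\mu_k$ in episode $k$. The opponent chooses the initial state and its own actions. It may know the game, the history and $\mu_k$, but not the learner's current action draw. The learner sees states and rewards. It sees the opponent's actions in the *observed* model, but not in the *hidden* model. Define

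$$\operatorname{Regret}(K)=\sum_{k=1}^K\Big[V_1^\star(s_{k,1})-\sum_{h=1}^Hr_{k,h}\Big].$$

If the opponent best-responds to each $\mu_k$, expected regret equals the expected cumulative exploitability of these policies.

Call $f$ a *certificate* if $f\le\mathcal Tf$ pointwise. Define $\operatorname{Regret}_f(K)$ by replacing $V_1^\star$ with $V_{f,1}$.

**Function classes.** Let $\mathcal H_\sigma$ be the RKHS of $\exp(-\|x-x'\|^2/2\sigma^2)$ on $\mathbb R^m$. We treat $m$ and $\sigma$ as constants, and $R\ge1$ is known.

**Assumption 3.1 (Gaussian source condition).** *For a known $\psi:\mathcal S\to[0,1]^m$, we have $Q_h^\star(s,a,b)=f_{h,a,b}(\psi(s))$ with $\|f_{h,a,b}\|_{\mathcal H_\sigma}\le R$.*

This is the weakest case, $r=1/2$, of the source condition of Chen et al. [2026], on a bounded embedding.

**Assumption 3.2 (Linear realizability).** *For known $\phi_h(z)\in\mathbb R^d$ with $\|\phi_h(z)\|\le1$, we have $Q_h^\star(z)=\theta_h^\top\phi_h(z)$ with $\|\theta_h\|\le R$.*

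**Definition 3.1 (One-sided star number).** *An $\varepsilon$-star of a function class $\mathcal G$ is a list of points $x_1,\dots,x_n$ and functions $f_1,\dots,f_n\in\mathcal G$ such that*

$$f_i(x_i)\ge f_j(x_i)+\varepsilon\qquad\text{for all }i\ne j.$$

*Let $\mathfrak s(\mathcal G,\varepsilon)\ge1$ be the supremum of such $n$.*

We write $N(\mathcal G,\varepsilon)$ for the smallest size of a sup-norm $\varepsilon$-net contained in $\mathcal G$.

## 4 ALGORITHM

Priced Nash Q-learning maintains a distribution $\omega$ on a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,H]$-valued functions. It posts a *price* $g_h(z)$ at every point. Candidates that value the point above its price stake weight on the Bellman target exceeding that price.

The parameters are $\varepsilon,\tau\in(0,1]$ and $\eta>0$. Let $\lceil t\rceil_\Gamma$ round $t\in[0,H]$ upward to the grid

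$$\Gamma=\{0\}\cup\{\min(H,\varepsilon(1+1/H)^j):j=0,1,\dots\}.$$

The two feedback models use the following objects.

| | Observed | Hidden |
|---|---|---|
| Point $z$ | $(s,a,b)$ | $s$ |
| Valuation $\Phi_h^f$ | $f_h$ | $V_{f,h}$ |
| Stake function $\chi(t)$ | $t_+$ | $\min\{1,t_+/\varepsilon\}$ |

**Backward pass.** Set $e_{H+1}=0$. For $h=H,\dots,1$, define the price, stake and *shortfall* by

$$\begin{aligned}
g_h(z)&=\min\big\{g\ge0:\ \mathbb E_{f\sim\omega}\,\chi\big(\Phi_h^f(z)-e_{h+1}(f)-g\big)\le\tau\big\},\\
w_h(f,z)&=\chi\big(\Phi_h^f(z)-e_{h+1}(f)-g_h(z)\big),\\
e_h(f)&=\Big\lceil\sup_z\big(\Phi_h^f(z)-g_h(z)\big)_+\Big\rceil_\Gamma .
\end{aligned}\tag{1}$$

All three lie in $[0,H]$. Subtracting $e_{h+1}(f)$ keeps a certificate's bet favorable even when the next step's prices are too low. If the candidates factor through a feature map, the supremum and the star numbers may both be taken over the whole feature set. The proofs are unchanged.

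**Play.** In the observed model, $\mu_h(\cdot\mid s)$ is maximin for $g_h(s,\cdot,\cdot)$, and $\bar V_h(s)$ is the value of that matrix. In the hidden model, $\bar V_h=g_h$ and

$$\mu_h(a\mid s)=\frac{\mathbb E_\omega[w_h(f,s)\mu_{f,h}(a\mid s)]}{\mathbb E_\omega w_h(f,s)},$$

with uniform play if the denominator vanishes. In both models $\bar V_{H+1}=0$.

**Update.** Along the trajectory, write

$$U_h=r_h+\bar V_{h+1}(s_{h+1}),\qquad D_h=U_h-g_h(z_h),\qquad w_h=w_h(f,z_h).$$

Multiply $\omega(f)$ by $\exp(\eta Y(f))$ and normalize, where

$$Y(f)=\tau e_1(f)+\begin{cases}\sum_h\big(w_hD_h-w_h^2/2\big)&\text{(observed)},\\[2pt]
\sum_hw_h\big[(2H-g_h(s_h))-\rho_h(2H-U_h)\big]&\text{(hidden)},\end{cases}\tag{2}$$

and $\rho_h=\mu_{f,h}(a_h\mid s_h)/\mu_h(a_h\mid s_h)$. Appendix A gives pseudocode and running time.

## 5 MAIN RESULTS

We first bound shortfalls, then derive regret guarantees, and finally match them with lower bounds. Complete proofs are in the supplementary material. Throughout, $\iota=\log(3H/\varepsilon)$.

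### 5.1 FROM POINTWISE TO UNIFORM CONTROL

**Lemma 5.1.** *Let $f$ be a random element of a finite class $\mathcal G$, and let $u$ be any fixed function. If $\Pr(f(x)>u(x))\le\alpha$ for every $x$, then for every $t>0$,*

$$\Pr\big(\exists x:\ f(x)>u(x)+t\big)\le4\,\mathfrak s(\mathcal G,t)\,\alpha.$$

If the conclusion failed, independent draws of $f$ would contain a star that is too large (Appendix B).

**Implication.** The price limits the weight of candidates above it at each point. The lemma converts this into a bound at all points simultaneously, including states never visited.

### 5.2 REGRET AGAINST CERTIFICATES

**Theorem 5.1 (Observed opponent).** *Fix $\varepsilon,\delta\in(0,1]$ and let $\mathfrak s=\max_h\mathfrak s(\mathcal F_h,\varepsilon)$. With $\tau,\eta$ as in Appendix C.2, for any game, opponent and certificate $f\in\mathcal F$, with probability at least $1-\delta$,*

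$$\operatorname{Regret}_f(K)\le9H\varepsilon K+55H^{5/2}\iota\sqrt{K\,\mathfrak s\log(2|\mathcal F|/\delta)}.$$

**Theorem 5.2 (Hidden opponent).** *Fix $\varepsilon,\tau\in(0,1]$. Let $\mathcal V_h=\{V_{f,h}:f\in\mathcal F\}$ and $I=\max_h\int_\varepsilon^H\mathfrak s(\mathcal V_h,t)\,dt$. With $\eta$ as in Appendix C.3, for any game, opponent and certificate $f\in\mathcal F$,*

$$\mathbb E\operatorname{Regret}_f(K)\le9H\varepsilon K+36H^2\iota\,\tau IK+11H^2\sqrt{AK\log(2|\mathcal F|)/\tau}.$$

Regret splits into the certificate's shortfall and the amount by which prices exceed their targets. The first increases the certificate's weight, and the second decreases the total weight. Since one weight cannot exceed the total, their sum is controlled.

**Lemma 5.2 (Approximation).** *If $\|f_h^\circ-Q_h^\star\|_\infty\le\xi$ for all $h$, then*

$$f_h=\big(\min\{f_h^\circ,H\}-2\xi(H-h+1)\big)_+$$

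*defines a certificate with $\operatorname{Regret}(K)\le\operatorname{Regret}_f(K)+3H\xi K$. Applying this transformation to a class does not increase its star numbers.*

**Implication.** Together these results give an additive approximation–estimation decomposition in which only $Q^\star$ must be approximated. It applies to any representation, including random features.

### 5.3 GENERAL FUNCTION CLASSES

Let $\mathcal G$ be a class of functions $\mathcal X\to[0,1]$. A *$\mathcal G$-game* is one in which

$$Q_h^\star(z)=o_h(z)+\lambda_h(z)f_h(x_h(z)),\qquad f_h\in\mathcal G,$$

for known offsets $o_h$, scales $\lambda_h\in[0,1]$ and embeddings $x_h$. Let $\mathfrak M_K(\mathcal G,H)$ be the minimax expected regret in the observed model, for the worst choice of state space, action sets and known maps.

**Theorem 5.3 (Star-number bounds).** *There is an absolute constant $C$ such that, for all $H\ge2$ and $\varepsilon\in(0,1]$ with $\mathfrak s=\mathfrak s(\mathcal G,\varepsilon)\ge2$,*

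$$\tfrac1{32}\min\{\varepsilon K,\sqrt{K\mathfrak s}\}\ \le\ \mathfrak M_K(\mathcal G,H)\ \le\ 12H\varepsilon K+CH^3\iota\sqrt{K\mathfrak s\log(2KN(\mathcal G,\varepsilon))}.$$

*In particular, suppose $\mathfrak s(\mathcal G,\varepsilon)=\varepsilon^{-q+o(1)}$ with $q>0$, and $\log N(\mathcal G,\varepsilon)\le\varepsilon^{-o(1)}$. Then for fixed $H$,*

$$\mathfrak M_K(\mathcal G,H)=K^{(q+1)/(q+2)+o(1)}.$$

**Consequence.** On a finite domain, $\log N(\mathcal G,\varepsilon)\le C\,\mathfrak s(\mathcal G,\varepsilon/4)\log^2(2|\mathcal X|/\varepsilon)$; see Appendix D.1. The star number alone therefore determines whether a class is learnable with a number of episodes polynomial in $H$, $1/\varepsilon$ and $\log|\mathcal X|$.

### 5.4 GAUSSIAN KERNELS AND LINEAR FEATURES

The next lower bounds use no offsets: $Q^\star$ itself belongs to the stated class.

**Theorem 5.4 (Gaussian kernel).** *Let $\beta=2$ in the observed model and $\beta=1$ in the hidden model.*

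*(a) Under Assumption 3.1, Priced Nash Q-learning achieves*

$$\mathbb E\operatorname{Regret}(K)=\widetilde O\Big(H^3(R+AB)\,K^{\frac{m+\beta}{m+2\beta}}\Big).$$

*(b) For $H\ge m+1$, every learner has*

$$\mathbb E\operatorname{Regret}(K)\ge c_{m,\sigma}\min\Big\{K^{\frac{m+\beta}{m+2\beta}},\sqrt{2^HK}\Big\}$$

*on some game satisfying Assumption 3.1 with $R=1$, $A=2$, deterministic transitions and a fixed initial state. In the observed model, $B=2$ and the opponent always plays one known action. In the hidden model, $B=4m^2$ and the opponent uses a fixed Markov policy.*

The exponents match once $H\ge\log_2K$. The lower bound uses a binary tree with one slightly better leaf. The opponent's options make $Q^\star$ smooth, while its actual play makes all other leaves look alike.

**Theorem 5.5 (Linear features).** *Consider the observed model with $d,H\ge2$.*

*(a) Under Assumption 3.2, an algorithm using $\operatorname{poly}(d,H,K,A,B)$ arithmetic operations and matrix-game solves achieves*

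$$\mathbb E\operatorname{Regret}(K)=\widetilde O\Big((HR+H^3\sqrt d)\,K^{\frac{d+1}{d+3}}\Big).$$

*(b) Every learner has expected regret at least $\frac1{256}K^{(d+1)/(d+3)}$ on some game satisfying Assumption 3.2 with $R=2$ and $A,B\le K+2$. The opponent always plays one known action.*

**Interpretation.** The exponent $(m+\beta)/(m+2\beta)$ is the bandit exponent for smoothness $\beta$ [Hu et al., 2022]. It appears here even though the Gaussian kernel has polylogarithmic effective dimension. A rank-$d$ kernel has effective dimension at most $d$, and its functions satisfy source conditions of every order under a full-rank reference distribution. By Theorem 5.5, no regret exponent below one can therefore depend only on the capacity and source exponents.

### 5.5 SELF-PLAY EXPLOITABILITY

Chen et al. [2026] control both players and measure $\sum_k[V_1^{\mathrm{BR}(\pi_k^2),\pi_k^2}-V_1^{\pi_k}]$ at a fixed initial state. This criterion needs more than the source condition.

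**Proposition 5.1.** *For $H\ge3$, every self-play algorithm has expected exploitability regret at least $c_\sigma\min\{K,2^H\}$ on some game satisfying Assumption 3.1 with $R=1$ and $A=B=2$.*

Self-play may never reach the state that a best responder would exploit. An actual opponent must lead the learner to that state in order to profit from it.

## 6 CONCLUSION

Realizability of $Q^\star$ in a Gaussian RKHS or a linear class suffices to secure the value of a zero-sum Markov game, with regret polynomial in the horizon. The optimal rate is set by the one-sided star number and is slower than $\sqrt K$.

Three questions remain open. Our bounds differ by the square root of the metric entropy, so they do not determine the exponent for Hölder or Matérn classes. The Gaussian-kernel algorithm is only quasi-polynomial in $K$ for fixed action sets. Finally, we have not optimized the powers of $H$.

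# Supplementary Material

## A PSEUDOCODE AND RUNNING TIME

**Algorithm 1 (Priced Nash Q-learning).** Let $\omega_1$ be uniform on $\mathcal F$. For $k=1,\dots,K$:

1. Compute prices, stakes and shortfalls from $\omega_k$ by (1).
2. Play the policy of Section 4 for one episode.
3. Compute $Y_k$ by (2), and set $\omega_{k+1}(f)\propto\omega_k(f)\exp(\eta Y_k(f))$.

The product class need not be enumerated. Given the prices, $e_h(f)$ depends only on $f_h$, so each term of (2) depends on at most two consecutive components of $f$. Thus $\omega_k$ is a Markov chain in $h$. If $|\mathcal F_h|\le N$, forward–backward recursion computes its consecutive-pair marginals in $O(HN^2)$ operations.

Each price is then found by sorting $O(N^2)$ breakpoints. In the observed model with a feature set of size $Z$, an episode costs $O(H(Z+AB)N^2\log(2N))$ operations and function evaluations, plus $H$ matrix-game solves. We count exponentiation as one operation.

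## B PROOF OF LEMMA 5.1

Let $n=\mathfrak s(\mathcal G,t)$, and let $p$ be the probability to be bounded. Assume $p>0$. For each $f$ in the event, fix a point $x_f$ with $f(x_f)>u(x_f)+t$.

Draw $f_1,\dots,f_{2n}$ independently, conditioned on the event. Call an ordered pair $i\ne j$ a *conflict* if $f_j(x_{f_i})>u(x_{f_i})$. By independence, each pair is a conflict with probability at most $\alpha/p$.

Deleting one index from each conflict leaves a $t$-star, which has at most $n$ members. Every outcome therefore has at least $n$ conflicts. Taking expectations gives $n\le4n^2\alpha/p$. ∎

## C PROOF OF REGRET GUARANTEES

### C.1 FACTS COMMON TO BOTH MODELS

We omit the episode index when possible. The grid satisfies

$$|\Gamma|\le3+2H\log(H/\varepsilon)\le3H\iota,\qquad\lceil t\rceil_\Gamma\le(1+1/H)t+\varepsilon.$$

**Lemma C.1.** *In every episode, $\mathbb E_\omega e_1\le9H\varepsilon+36H^2\iota\tau J$, where $J=\mathfrak s\iota$ in the observed model and $J=I$ in the hidden model.*

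*Proof.* Put $E_h(f)=\sup_z(\Phi_h^f(z)-e_{h+1}(f)-g_h(z))_+\le H$. Then

$$e_h\le(1+1/H)(e_{h+1}+E_h)+\varepsilon.\tag{3}$$

We use Lemma 5.1 in the following form. Suppose that $\omega(\Phi_h^f(z)-e_{h+1}(f)>u(z))\le\alpha$ for all $z$. Condition on a value of $e_{h+1}$ that has probability $p>0$, and apply the lemma with $\alpha/p$. Multiplying by $p$ and summing over $\Gamma$ gives

$$\omega\big(\exists z:\ \Phi_h^f(z)-e_{h+1}(f)>u(z)+t\big)\le4|\Gamma|\,\mathfrak s(\{\Phi_h^f\}_f,t)\,\alpha.$$

In the observed model, Markov's inequality permits $u=g_h+t$ and $\alpha=\tau/t$. Using stars at scale $\varepsilon$, we get $\omega(E_h>t+\varepsilon)\le4|\Gamma|\mathfrak s\tau/t$.

In the hidden model, take $u=g_h+\varepsilon$ and $\alpha=\tau$. This gives $\omega(E_h>t+\varepsilon)\le4|\Gamma|\mathfrak s(\mathcal V_h,t)\tau$.

In either case,

$$\mathbb E_\omega E_h\le2\varepsilon+\int_\varepsilon^H\omega(E_h>t+\varepsilon)\,dt\le2\varepsilon+12H\iota\tau J.$$

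Iterate (3), using $(1+1/H)^H\le3$. ∎

We need three more facts. First, if $g_h(z_h)>0$, continuity gives $\mathbb E_\omega w_h=\tau$. Otherwise $\mathbb E_\omega w_h\le\tau$ and $D_h\ge0$. In both cases,

$$(\mathbb E_\omega w_h)D_h\le\tau D_h.\tag{4}$$

Second, (1) implies $V_{f,h}\le\bar V_h+e_h(f)$. For a certificate $f$, conditioning on the past and on both current actions therefore gives

$$\mathbb E[U_h\mid\text{past},s_h,a_h,b_h]\ge f_h(s_h,a_h,b_h)-e_{h+1}(f).\tag{5}$$

Third, $\omega_{K+1}(f)\le1$ implies

$$\eta\sum_kY_k(f)\le\log|\mathcal F|+\sum_k\log\mathbb E_{\omega_k}\exp(\eta Y_k).\tag{6}$$

### C.2 PROOF OF THEOREM 5.1

Set

$$L=\log(2|\mathcal F|/\delta),\qquad\eta=\frac1{16H^3},\qquad\tau=\frac1\iota\sqrt{\frac{HL}{K\mathfrak s}}.$$

If this gives $\tau>1$, the claimed bound exceeds $HK$ and holds for any policy. Assume $\tau\le1$.

*Total weight.* For any candidate, let $X=\tau e_1+\sum_hw_hD_h$. Since $|D_h|\le2H$, we have $|\eta X|\le3/16$. Cauchy–Schwarz gives

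$$\eta^2X^2\le2\eta^2\tau^2H^2+\frac\eta2\sum_hw_h^2.$$

Because $x-x^2\le\log(1+x)$ for $|x|\le1/2$, it follows that $\eta Y\le\log(1+\eta X)+2\eta^2\tau^2H^2$. With (4), this yields

$$\log\mathbb E_\omega\exp(\eta Y)\le\eta\tau\Big(\mathbb E_\omega e_1+\sum_hD_h+\tau\Big).\tag{7}$$

*The certificate's weight.* For the certificate, (5) gives $w_h\mathbb E[D_h\mid\text{past},z_h]\ge w_h^2$. Conditionally, $D_h$ lies in an interval of length at most $2H$. Hoeffding's lemma gives

$$\mathbb E\big[\exp(-\eta(w_hD_h-w_h^2/2))\mid\text{past},z_h\big]\le\exp\big(-\eta w_h^2/2+\eta^2H^2w_h^2/2\big)\le1.$$

The product over all steps and episodes has expectation at most one. By Markov's inequality, with probability at least $1-\delta/2$,

$$\eta\sum_kY_k(f)\ge\eta\tau\sum_ke_{k,1}(f)-\log(2/\delta).$$

Combining this with (6), (7) and Lemma C.1 gives

$$\sum_k\Big(e_{k,1}(f)-\sum_hD_{k,h}\Big)\le9H\varepsilon K+37H^2\iota^2\mathfrak s\tau K+\frac{16H^3L}\tau.\tag{8}$$

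*Regret.* Within an episode, telescoping gives

$$V_{f,1}(s_1)-\sum_hr_h\le e_1(f)-\sum_hD_h+\sum_h\big(\bar V_h(s_h)-g_h(z_h)\big).\tag{9}$$

Each term of the last sum lies in $[-H,H]$. Its conditional mean is nonpositive, because $a_h$ is drawn from a maximin strategy independently of $b_h$. By Azuma's inequality, these terms total at most $H\sqrt{2KH\log(2/\delta)}$ with probability at least $1-\delta/2$. Add this to (8) and substitute $\tau$. ∎

### C.3 PROOF OF THEOREM 5.2

Set $\eta=\sqrt{\log(2|\mathcal F|)/(27H^4A\tau K)}$. If $\eta>1/(3H^2)$, the claimed bound exceeds $HK$. Otherwise $\eta Y\le1$, since $Y\le3H^2$. Using $\exp(x)\le1+x+x^2$ for $x\le1$,

$$\log\mathbb E_\omega\exp(\eta Y)\le\eta\mathbb E_\omega Y+\eta^2\mathbb E_\omega Y^2.$$

*First moment.* The definition of $\mu_h$ gives $\mathbb E_\omega[w_h\rho_h]=\mathbb E_\omega w_h$. By (4),

$$\mathbb E_\omega Y\le\tau\Big(\mathbb E_\omega e_1+\sum_hD_h\Big).$$

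*Second moment.* Since $w_h\le1$, we have $\mathbb E_\omega w_h^2\le\tau$ and

$$\mathbb E_{a_h}\mathbb E_\omega[w_h^2\rho_h^2]\le\sum_{a:\,\mu_h(a\mid s_h)>0}\frac{\mathbb E_\omega[w_h\mu_{f,h}(a\mid s_h)]}{\mu_h(a\mid s_h)}\le A\tau.$$

Cauchy–Schwarz on the $2H+1$ terms of $Y$ gives

$$\mathbb E\,\mathbb E_\omega Y^2\le3H\big(\tau^2H^2+4H^3(1+A)\tau\big)\le27H^4A\tau.$$

*The certificate.* If $w_h(f,s_h)>0$, the support of $\mu_h$ contains that of $\mu_{f,h}$, because $\omega$ has full support. Condition on the past, $s_h$ and $b_h$. By (5) and the maximin property of $\mu_{f,h}$, the $h$-th summand of (2) has mean at least

$$w_h\big(V_{f,h}(s_h)-e_{h+1}(f)-g_h(s_h)\big)\ge0.$$

Hence $\mathbb EY(f)\ge\tau\mathbb Ee_1(f)$.

Take expectations in (6), divide by $\eta\tau$, and apply Lemma C.1:

$$\mathbb E\sum_k\Big(e_{k,1}(f)-\sum_hD_{k,h}\Big)\le9H\varepsilon K+36H^2\iota\tau IK+\frac{\log|\mathcal F|}{\eta\tau}+27\eta H^4AK.$$

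Inequality (9) still holds, and its last sum now vanishes. Substitute $\eta$. ∎

### C.4 PROOF OF LEMMA 5.2

Since $Q_h^\star\le H$, the function $\min\{f_h^\circ,H\}$ is within $\xi$ of $Q_h^\star$. Thus $V_{f,h+1}\ge V_{h+1}^\star-\xi-2\xi(H-h)$, and

$$(\mathcal Tf)_h\ge Q_h^\star-\xi-2\xi(H-h)\ge\min\{f_h^\circ,H\}-2\xi(H-h+1).$$

Also $(\mathcal Tf)_h\ge0$, so $f$ is a certificate. Similarly $V_{f,1}\ge V_1^\star-3H\xi$. The transformation is nondecreasing and 1-Lipschitz, so any star of the transformed class comes from a star of the original class. ∎

## D PROOF OF THE UPPER BOUNDS FOR FUNCTION CLASSES

Each application transforms a finite net by Lemma 5.2. We take $\delta=1/K$ in Theorem 5.1, which adds at most $H$ in expectation. If a choice below gives $\varepsilon>1$, the trivial bound $HK\le H\varepsilon K$ suffices.

### D.1 GENERAL CLASSES

Apply $f\mapsto o_h+\lambda_h\,(f\circ x_h)$ to an $\varepsilon$-net of $\mathcal G$. The resulting class approximates $Q_h^\star$ within $\varepsilon$. Its star number is at most $\mathfrak s(\mathcal G,\varepsilon)$, since offsets cancel and $\lambda_h\in[0,1]$. Theorem 5.1 gives the upper bound in Theorem 5.3. The stated exponent follows from the two bounds at $\varepsilon=K^{-1/(q+2)}$.

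For finite $\mathcal X$, the covering theorem of Alon et al. [1997] gives $\log N(\mathcal G,\varepsilon)\le C(1+v)\log^2(2|\mathcal X|/\varepsilon)$, where $v$ is the fat-shattering dimension at margin $\varepsilon/8$ [Anthony and Bartlett, 1999, Theorem 12.8]. On a shattered set, the sign patterns with exactly one positive entry form an $(\varepsilon/4)$-star. Hence $v\le\mathfrak s(\mathcal G,\varepsilon/4)$. ∎

### D.2 GAUSSIAN KERNEL

Let $\mathcal G_R$ be the radius-$R$ ball of $\mathcal H_\sigma$, restricted to $[0,1]^m$. Here constants may depend on $m$ and $\sigma$. For $\varepsilon\le R$, Kühn [2011] gives

$$\log N(\mathcal G_R,\varepsilon)\le C\log^{m+1}(3R/\varepsilon).$$

Differentiating the reproducing identity bounds gradients by $R/\sigma$ and Hessian operator norms by $\Lambda=\sqrt3R/\sigma^2$.

**Lemma D.1.** *For $\varepsilon\le R$, $\ \mathfrak s(\mathcal G_R,\varepsilon)\le C(R/\varepsilon)^{m/2}$.*

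*Proof.* Given a star, put $v_i=\nabla f_i(x_i)$. For $i\ne j$, Taylor's theorem gives

$$f_i(x_i)\ge\varepsilon+f_j(x_j)+v_j^\top(x_i-x_j)-\tfrac\Lambda2\|x_i-x_j\|^2.$$

Adding the same inequality with $i,j$ exchanged yields

$$\big(v_i-v_j+\Lambda(x_i-x_j)\big)^\top(x_i-x_j)\ge2\varepsilon.$$

Since $\|u+u'\|^2\ge4u^\top u'$, the points $v_i+2\Lambda x_i$ are $\sqrt{8\Lambda\varepsilon}$-separated. They lie in a ball of radius $CR$ in $\mathbb R^m$. Comparing volumes proves the claim. ∎

*Proof of Theorem 5.4(a).* Use an $\varepsilon$-net of $\mathcal G_R$ for each $(h,a,b)$. Then $\log|\mathcal F|=\widetilde O(HAB)$, and Lemma 5.2 applies with $\xi=\varepsilon$.

In the observed model, take $\varepsilon=RK^{-2/(m+4)}$. Splitting a star by action pair and using Lemma D.1 gives $\mathfrak s\le CAB\,K^{m/(m+4)}$. Theorem 5.1 yields $\widetilde O((HR+H^3AB)K^{(m+2)/(m+4)})$.

In the hidden model, every function in $\mathcal V_h$ is $(R/\sigma)$-Lipschitz in $\psi(s)$. Adding the two star inequalities for a pair shows that the embedded points of a $t$-star are $(t\sigma/R)$-separated. Thus

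$$\mathfrak s(\mathcal V_h,t)\le C\big(1+(R/t)^m\big),\qquad I\le C\big(H+\iota\varepsilon(R/\varepsilon)^m\big).$$

Take $\varepsilon=RK^{-1/(m+2)}$ and $\tau=K^{-m/(m+2)}$. Theorem 5.2 yields

$$\widetilde O\big((H^3+H^2R+H^{5/2}A\sqrt B)\,K^{(m+1)/(m+2)}\big).\qquad∎$$

### D.3 LINEAR FEATURES

**Lemma D.2.** *For $\varepsilon\le R$, the class $\{\phi\mapsto\theta^\top\phi:\|\theta\|\le R\}$ on the unit ball of $\mathbb R^d$ has star number at most $2d(9R/\varepsilon)^{(d-1)/2}$.*

*Proof.* Take a star $(\phi_i,\theta_i)$ of size $n\ge2$ and let $u_i=\phi_i/\|\phi_i\|$. Then $u_i^\top(\theta_i-\theta_j)\ge\varepsilon$ for $j\ne i$. Choose $t_i\ge R$ so that $p_i=\theta_i+t_iu_i$ has norm $2R$. We have

$$\|p_i-p_j\|^2\ge2(\theta_i-\theta_j)^\top(t_iu_i-t_ju_j)\ge4R\varepsilon.$$

The unit vectors $p_i/2R$ are therefore $s$-separated, where $s=\sqrt{\varepsilon/R}\le1$. Balls of radius $s/2$ around them have disjoint interiors and lie in a spherical shell. Hence

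$$n(s/2)^d\le(1+s/2)^d-(1-s/2)^d\le ds(3/2)^{d-1}.\qquad∎$$

*Proof of Theorem 5.5(a).* Put $\rho=9K^{-2/(d+3)}$ and $\varepsilon=R\rho$, and assume $\varepsilon\le1$. Let $\mathcal X$ be the intersection of $(\rho/\sqrt d)\mathbb Z^d$ with the unit ball. That ball has volume at most $(2\pi\mathrm e/d)^{d/2}$, so comparison with lattice cubes gives

$$|\mathcal X|\le(7/\rho)^d\le K^2.$$

Rounding coordinates toward zero maps the ball into $\mathcal X$ with error at most $\rho$. Round features to $\mathcal X$ and use parameters in $R\mathcal X$. Then $\xi\le2\varepsilon$ and $\log|\mathcal F|\le2H\log K$, and Lemma D.2 gives $\mathfrak s\le2dK^{(d-1)/(d+3)}$. Theorem 5.1 proves the regret bound.

Depth-first search enumerates $\mathcal X$ in polynomial time, because every partial vector inside the ball extends by zeros. Appendix A then applies with $N,Z\le K^2$. ∎

## E PROOF OF THE LOWER BOUNDS

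All rewards below are Bernoulli. Short games are padded to horizon $H$ with zero-reward steps. We use the standard testing argument of Auer et al. [2002].

**Lemma E.1.** *Consider $n\ge2$ instances in which the learner's actions in episode $k$ determine an index $J_k\in[n]$. Suppose that in instance $i$:*

1. *Expected regret equals $\gamma\,\mathbb E\#\{k:J_k\ne i\}$.*
2. *The feedback has the same conditional laws as in a common reference process, except for one reward drawn after $J_k=i$ is determined. Its mean is raised by $\gamma$, to a value in $[c_0,3/4]$.*

*If $\gamma^2\le c_0n/(32K)$, some instance has expected regret at least $\gamma K/4$.*

*Proof.* Let $T_i=\#\{k:J_k=i\}$, and let $\mathbb P_0$ be the reference law. The chain rule and the bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ give $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\gamma^2\mathbb E_0T_i/c_0$. By Pinsker's and Jensen's inequalities,

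$$\frac1n\sum_i\mathbb E_iT_i\le\frac Kn+K\sqrt{\frac{2\gamma^2K}{c_0n}}\le\frac{3K}4.\qquad∎$$

### E.1 GENERAL CLASSES

Take an $\varepsilon$-star $(x_a,f_a)_{a\in[n]}$ with $n\ge2$, and put $\varepsilon'=\min\{\varepsilon,\frac12\sqrt{n/K}\}$. In instance $i$, define

$$u(a)=f_i(x_a)-f_a(x_a)+\varepsilon'.$$

Then $u(i)=\varepsilon'$, and $u(a)\in[-1,0]$ for $a\ne i$.

At step 1, action $a$ has mean reward $\frac12+\frac14u(a)_+$ and leads to state $a$. At step 2, opponent action 0 gives mean $\frac12$, and opponent action 1 gives mean $\frac12+\frac14u(a)$. Therefore

$$Q_1^\star(a)=1+\tfrac14u(a)_++\tfrac14\min\{0,u(a)\}=1+\tfrac14u(a).$$

Both steps have the form required of a $\mathcal G$-game, with known maps independent of $i$.

Let the opponent always play 0. The value is $1+\varepsilon'/4$, and action $a$ earns $1+\frac{\varepsilon'}4\mathbf 1\{a=i\}$ in expectation. Lemma E.1 with $\gamma=\varepsilon'/4$ and $c_0=1/2$ gives regret at least $\varepsilon'K/16$. This proves the lower bound in Theorem 5.3. ∎

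### E.2 LINEAR FEATURES

Let $\Delta=\frac14K^{-1/(d+3)}$ and $\gamma=\Delta^2/4$. The radius-$\frac12$ ball in $\mathbb R^{d-1}$ contains a $\Delta$-separated set of size at least $(2\Delta)^{-(d-1)}$. Discard points if necessary so that at most $K+1$ remain, and call the result $\mathcal Y$. Then $n=|\mathcal Y|\ge\max\{2,128\gamma^2K\}$.

Write $\hat x=(x,\sqrt{1-\|x\|^2})$. For distinct $x,y\in\mathcal Y$, we have $\hat x^\top\hat y\le1-2\gamma$. On the radius-$\frac12$ ball, the function

$$c_x(v)=\hat x^\top\hat v-\tfrac12+2\gamma$$

is concave, takes values in $[0,17/32]$, and has gradient norm at most $1.1$. Instances are indexed by $y\in\mathcal Y$.

*Step 1.* The learner chooses $x\in\mathcal Y$, receives mean reward $\frac14-\gamma\mathbf 1\{x\ne y\}$, and moves to state $x$.

*Step 2.* The opponent has a passive action with mean reward $\frac14$. It also has actions $b\in\mathcal Y$ with mean reward

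$$\tfrac12\big[c_x(b)+\nabla c_x(b)^\top(y-b)\big]\in[0,1].$$

All step-2 means are linear in $\theta_2=(y,1)$, with known features of norm at most one.

By concavity, the bracket is minimized at $b=y$. Hence $V_2^\star(x)=\frac12\min\{\frac12,c_x(y)\}$. Considering $x=y$ and $x\ne y$ separately gives

$$Q_1^\star(x)=\tfrac12\hat x^\top\hat y.$$

Assumption 3.2 holds with $R=2$, and the value is $\frac12$. Against the passive action, $x$ earns $\frac12-\gamma\mathbf 1\{x\ne y\}$ in expectation. Lemma E.1 with $c_0=\frac14$ gives regret at least $\gamma K/4=K^{(d+1)/(d+3)}/256$. ∎

### E.3 GAUSSIAN KERNEL

Constants depend only on $m$ and $\sigma$. Let $G(x)=\exp(-\|x\|^2/2\sigma^2)$ and $G_0=\exp(-m/2\sigma^2)$. The functions $G(x)x^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H_\sigma$ [Steinwart et al., 2006], and translations preserve its norm.

**Step 1: The tree.** Fix $\ell\ge1$ with $L=m\ell\le H-1$, and put $\Delta=2^{-\ell}$. Let $v_j$ be $2^{-\lceil j/m\rceil}$ times the coordinate vector whose index is congruent to $j$ modulo $m$.

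The initial state is $0$. At step $j\le L$, action $a\in\{0,1\}$ moves $x$ to $x'=x+av_j$. The leaves form a grid in $[0,1]^m$ with spacing $\Delta$ and size $n=\Delta^{-m}$. The embedding $\psi$ is the identity.

An instance is a leaf $y$, reached by actions $a_j^\star$ through states $y_1=0,\dots,y_{L+1}=y$. We first specify functions $\widetilde Q_j$ for $j\le L+1$, with a scale $\kappa>0$. Their stage values $\widetilde V_j$ determine signed mean rewards

$$\widetilde r_j(x,a,b)=\widetilde Q_j(x,a,b)-\widetilde V_{j+1}(x'),\qquad\widetilde V_{L+2}=0.$$

Put $t_j=\|v_j\|$ for $j<L$ and $t_L=t_{L+1}=1$, so that $\sum_jt_j\le m+2$. In both models we will check that, for a constant $C_1\ge1$,

$$\|\widetilde Q_j(\cdot,a,b)\|_{\mathcal H_\sigma}\le C_1\kappa,\qquad-C_1\kappa t_j\le\widetilde r_j\le C_1\kappa.\tag{10}$$

**Step 2: Observed opponent.** Let $q(u)=\kappa G(u)(\Delta^2-\|u\|^2)$. Define

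$$\widetilde Q_j(x,a,1)=q(x-y_j),\qquad
\widetilde Q_j(x,a,0)=\begin{cases}q(x+av_j-y_{j+1}),&j\le L,\\0,&j=L+1.\end{cases}$$

For $j\le L$, both column 1 and row $a_j^\star$ are constant and equal to $q(x-y_j)$. Thus $\widetilde V_j(x)=q(x-y_j)$. At the last step, $\widetilde V_{L+1}(x)=\min\{0,q(x-y)\}$.

The norm, supremum and Lipschitz constant of $q$ are $O(\kappa)$. For $j<L$, the reward $\widetilde r_j$ is a difference of values of $q$ at distance at most $\|v_j\|$. This proves (10).

The opponent always plays 0. All resulting signed rewards vanish except at step $L$, where

$$\widetilde r_L=q(x'-y)_+=\gamma\mathbf 1\{x'=y\},\qquad\gamma=\kappa\Delta^2.$$

Since $\widetilde V_1(0)=\gamma$, the learner loses $\gamma$ exactly when it misses $y$.

**Step 3: Hidden opponent.** An opponent action is a pair $b=(\zeta_0,\zeta_1)$ of signed coordinate vectors, so $B=4m^2$. For $j\le L$, write $u=x+av_j-y_{j+1}$ and set

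$$\widetilde Q_j(x,a,b)=\kappa G(u)\,\zeta_a^\top u,\qquad\widetilde Q_{L+1}=0.$$

Let $M(u)=\kappa G(u)\|u\|_\infty$. One column minimizes both rows, so

$$\widetilde V_j(x)=-\min_aM(x+av_j-y_{j+1})\in[-M(x-y_j),0].$$

In particular, $\widetilde V_1(0)=0$. The function $M$ has supremum and Lipschitz constant $O(\kappa)$. For $j<L$,

$$\widetilde r_j\ge-M(u)+\min_{a'}M\big(u+(a'-a_{j+1}^\star)v_{j+1}\big)\ge-C_1\kappa t_j.$$

The remaining bounds in (10) follow from boundedness and the orthonormal basis.

Put $\gamma=\kappa G_0\Delta$. At each step $j\le L$, and for each $a$, the opponent draws $\zeta_a$ afresh so that

$$\mathbb E\,\widetilde Q_j(x,a,b)=\begin{cases}\widetilde V_{j+1}(x'),&j<L,\\-\gamma\mathbf 1\{x'\ne y\},&j=L.\end{cases}$$

Each required mean lies in $[-M(u),M(u)]$, so a mixture of two opposite coordinate vectors achieves it. The opponent does not need to see $a$. Averaged over its hidden action, the signed reward is $-\gamma\mathbf 1\{x'\ne y\}$ at step $L$ and zero elsewhere. Again the learner loses $\gamma$ exactly when it misses $y$.

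**Step 4: Rewards in $[0,1]$.** On the cube, $\log G$ has Lipschitz constant $C_2=\sqrt m/\sigma^2$. Define

$$c_*=\frac{\exp(-C_2(m+2))}{4(m+2)},\qquad c_{L+2}=0,\qquad c_j=\exp(C_2t_j)\,c_{j+1}+c_*t_j.$$

Then $c_j\le\frac14$, and

$$c_*G_0t_j\le c_jG(x)-c_{j+1}G(x')\le\tfrac14.$$

Give the actual game the mean rewards

$$\bar r_j=\widetilde r_j+c_jG(x)-c_{j+1}G(x').$$

If $\kappa\le\kappa_0:=c_*G_0/(2C_1)$, then (10) places these in $[c_*G_0t_j/2,\frac12]$. Backward induction gives $Q_j^\star=\widetilde Q_j+c_jG$, whose RKHS norm is at most one.

The added rewards are independent of $y$ and sum to $c_1G(0)$ along every path. They therefore leave regret unchanged. In both models, the law of the feedback depends on $y$ only through an increase of $\gamma$ in the step-$L$ mean on reaching $y$. Lemma E.1 applies with $c_0=c_*G_0/2$.

**Step 5: Parameters.** Take the largest $\kappa\le\kappa_0$ allowed by Lemma E.1. Regret is then at least

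$$c\min\{\Delta^\beta K,\sqrt{\Delta^{-m}K}\}.$$

Let $\ell_*=\max\{1,\lceil\log_2K/(m+2\beta)\rceil\}$ and $\ell=\min\{\ell_*,\lfloor(H-1)/m\rfloor\}$. The first term is always at least $\frac14K^{(m+\beta)/(m+2\beta)}$. The second is at least $K^{(m+\beta)/(m+2\beta)}$ if $\ell=\ell_*$, and at least $\sqrt{2^{H-m}K}$ otherwise. This proves Theorem 5.4(b). ∎

### E.4 PROOF OF PROPOSITION 5.1

During the first $H-1$ steps, player 1 traverses a binary tree with zero rewards. One of its $n=2^{H-1}$ action sequences, $y$, leads to a trap. All others lead to a sink.

Embed the sink at $0$ and the trap at the first coordinate vector. For an unknown bit $b^\star$, let the last step's mean reward be $\mathbf 1\{b=b^\star\}G(x)x_1/\sigma$. This function has norm at most one. It vanishes at the sink and equals $c\,\mathbf 1\{b=b^\star\}$ at the trap, for a constant $c\in(0,1]$ depending on $\sigma$. Thus $V_H^\star=0$, all earlier $Q_h^\star$ vanish, and Assumption 3.1 holds.

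Draw $y$ and $b^\star$ uniformly and independently. For $k\le n/4$, the trap is unvisited before episode $k$ with probability at least $3/4$. Given such a history, $b^\star$ remains uniform and independent of $y$, and $y$ is uniform on at least $3n/4$ sequences.

The episode's exploitability term is

$$c\,\pi_k^2(b^\star\mid\text{trap})\,\big(1-\Pr\nolimits_{\pi_k^1}(y)\big).$$

Its conditional mean is at least $\frac c2(1-\frac4{3n})\ge\frac c3$. All terms are nonnegative, so the expected total is at least $\frac c4\min\{K,n/4\}$. ∎
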